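# Push-Sum With Polynomially Growing Intercommunication Intervals: The Sharp Exponent for Every Directed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast intercommunication intervals may grow before push-sum fails for every choice of weights. Suppose the $k$-th interval has length at most $b_k$, where $b_k$ is nondecreasing. If the links used in each interval form an arbitrary strongly connected graph on $n\ge4$ nodes, then some push-sum rule averages if and only if $\sum_k b_k^{-(\lfloor n/2\rfloor-1)}=\infty$. If they form a given directed graph $\mathcal G$, the critical growth exponent is $1/\kappa(\mathcal G)$ for a combinatorial invariant $\kappa$. A single memoryless, fully asynchronous rule attains this exponent on every graph.

## I. Introduction

Consider $n$ agents who wish to compute the average of their values over directed links that come and go. The standard tool is push-sum [2], in which agents repeatedly split a pair of masses among their current out-neighbors. Its analysis, and that of the optimization methods built on it [3], usually assumes that the network is strongly connected over every interval of a fixed length.

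Some restriction is needed, since ordinary consensus over directed links can fail when these intervals are unbounded [4]. Lorenz [5] showed that it tolerates logarithmic growth. Olshevsky, Paschalidis and Spiridonoff [1] proved the same for push-sum, allowing the $k$-th interval a length of order $\ln k/(n\ln n)$. Building on the running sums of [6], [7], they also treated asynchronous agents with lossy links, and they suggested improving the growth bounds.

Other results require more of the network or of the agents. The works [8], [9] assume a probabilistic model of the links. Polynomially growing intervals are studied in [10] for noisy consensus on balanced graphs. History trees [11] compute the average with no bound on the intervals, but the agents must store and exchange growing records of past communication.

We ask how much growth can be tolerated by *any* method that splits and forwards mass as push-sum does. We prove three results.

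1. To each strongly connected graph $\mathcal G$ we associate an integer $\kappa(\mathcal G)$. If $\sum_k b_k^{-\kappa(\mathcal G)}<\infty$, every mass-splitting rule fails, even with identifiers, randomness and unlimited memory.
2. For arbitrary strongly connected sequences this bound is exact: averaging is possible if and only if $\sum_kb_k^{-(\lfloor n/2\rfloor-1)}=\infty$. The algorithm is fully asynchronous and tolerates delays. It replaces logarithmic growth by polynomial growth in both push-sum settings of [1].
3. Our main result is that the exponent $1/\kappa(\mathcal G)$ is attained on every directed graph by one rule: *an agent of weight $y$ sends out weight $e^{-1/y}$*. The rule uses no clock and no knowledge of the network.

Several tools are borrowed. The invariant $\kappa$ is modeled on the depths of Freidlin and Wentzell [12], and the series criterion resembles Hajek's criterion for simulated annealing [13]. We use logical clocks as in [14], diminishing mixing weights as in [15], and a gap argument as in [17].

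Section II defines the problem and the invariant. Section III proves the impossibility result. Sections IV and V present the two algorithms, and Section VI concludes.

## II. Problem Formulation

### A. Notations and Definitions

Graphs are directed, have node set $\mathcal N=\{1,\dots,n\}$ with $n\ge2$, and have no self-loops. For $S\subseteq\mathcal N$ we write $y(S)=\sum_{i\in S}y_i$, and $\mathbf P_S$ is the principal submatrix of $\mathbf P$ indexed by $S$. The letters $c$ and $C$ denote positive constants that depend only on $n$.

Let $\mathcal G=(\mathcal N,\mathcal E)$ be strongly connected. A *trap* is a nonempty set $U\subsetneq\mathcal N$ together with a map $\pi:U\to U$ that has exactly one cycle and satisfies $(i,\pi(i))\in\mathcal E$ for all $i\in U$. Give the links $(i,\pi(i))$ cost $0$ and all other links cost $1$. The *depth* of the trap is the least cost of a path from its cycle to a node outside $U$. Define
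$$
\kappa(\mathcal G)=\max\{r:\ \mathcal G\text{ has two disjoint traps, each of depth at least }r\},
$$
with $\kappa(\mathcal G)=0$ if $\mathcal G$ has no two disjoint cycles.

*Bidirectional graphs.* Suppose every link has a reverse link, and let $\Delta$ be the largest distance between two edges. Then $\kappa=\lceil\Delta/2\rceil$. Indeed, a trap of depth $r$ contains the ball of radius $r-1$ around any edge of its cycle. Conversely, such a ball, if it is not all of $\mathcal N$, is a trap of depth $r$ when $\pi$ swaps the ends of the edge and moves other nodes toward it. Two such balls are disjoint exactly when the edges are at distance at least $2r-1$. In particular, the bidirectional path on $n\ge4$ nodes has $\kappa=\lfloor n/2\rfloor-1$.

*Directed graphs.* In general $\kappa$ is not determined by distances. Attach a private two-cycle to each node of a long directed ring. Every trap meets the ring, and a trap of depth two contains the whole ring. Hence $\kappa=1$, although the diameter is of order $n$.

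### B. Problem Formulation

At each iteration $t=0,1,\dots$ some links are active, and the sequence of active links and delivery times is the *schedule*. A node with $d\ge1$ active outgoing links is *awake*. It learns $d$, but not the identities of the recipients, and broadcasts one message on these links. A superscript $t$ denotes a value at the start of iteration $t$.

Throughout, $b_1\le b_2\le\cdots$ are positive integers.

**Assumption 1.** Time is partitioned into consecutive finite blocks, and block $k$ has length at most $b_k$ for all sufficiently large $k$. The links active during each block form a strongly connected graph. A message sent in one block arrives by the end of the next.

**Assumption 2.** Assumption 1 holds, the links active during each block are exactly those of a given graph $\mathcal G$, and messages arrive at the end of the iteration in which they are sent.

Node $a$ starts with the pair $(x_a^0,1)$, and $\bar x$ is the average of the $x_a^0$. In a *mass-splitting rule*, node $i$ holds a fraction $q_{ia}\ge0$ of the initial pair of each node $a$. Its masses and its ratio are
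$$
x_i=\sum_aq_{ia}x_a^0,\qquad y_i=\sum_aq_{ia},\qquad z_i=x_i/y_i .
$$
An awake node removes a vector $\mathbf m$ with $\mathbf 0\le\mathbf m\le\mathbf q_i$ from its holdings and sends $\mathbf m/d$ to each recipient, who adds it to its own.

The choice of $\mathbf m$ may depend on identifiers, time, $\mathcal G$, $(b_k)$, random bits, and everything the node has observed. Messages may carry arbitrary side information. Standard push-sum is the case $\mathbf m=\frac d{d+1}\mathbf q_i$. The vectors $\mathbf q_i$ serve only for the analysis, and our algorithms do not store them.

Let $\operatorname{err}(t)$ be the sum of $|x-\bar xy|$ over the nodes and the messages in transit. A rule *averages* if $\operatorname{err}(t)\to0$, almost surely, for all inputs and all admissible schedules. Without delays,
$$
\operatorname{err}(t)=\sum_iy_i^t\,|z_i^t-\bar x|,\qquad \sum_iy_i^t=n,
$$
so averaging is necessary for all ratios to converge to $\bar x$.

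## III. Limits of Mass Splitting

**Theorem 1.** *Suppose $\kappa=\kappa(\mathcal G)\ge1$ and $\sum_kb_k^{-\kappa}<\infty$. Then no mass-splitting rule averages under Assumption 2.*

The proof uses a random schedule that hides each useful transmission among many useless ones.

Take two disjoint traps of depth at least $\kappa$. For the first, let $\lambda(i)$ be the least cost of a path from its cycle to $i$, and put $U=\{i:\lambda(i)<\kappa\}$. This set lies in the trap, contains its cycle, and is mapped into itself by $\pi$. Define $U'$ likewise for the second trap, and write $\pi$ for both maps.

Fix integers $2^{n+1}\le m_1\le m_2\le\cdots$. Block $k$ consists of one *run* of $m_k$ iterations for each link $(i,j)\in\mathcal E$. Exactly one link is active in each iteration of this run.

- If $i\notin U\cup U'$, the active link is always $(i,j)$.
- If $i\in U\cup U'$, it is $(i,j)$ in one uniformly random iteration, and $(i,\pi(i))$ in the others.

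The random choices are independent of each other and of the rule's random bits.

**Lemma 1.** *Let $a$ lie on the cycle of $U$, and let $\rho_k=2^{n+1}/m_k$. For every rule and every $t$,*
$$
\mathbb E\sum_{i\notin U}q^t_{ia}\le n^2\sum_{k\ge1}\rho_k^\kappa .
$$

*Proof.* For $i\in U$, let $h(i)<n$ be the number of steps of $\pi$ from $i$ to the cycle. Define
$$
g_k(i)=\rho_k^{\,\kappa-\lambda(i)}\,2^{h(i)-n}\quad(i\in U),\qquad g_k(i)=1\quad(i\notin U).
$$
Then $g_k\le1$, and $g_k$ is nonincreasing in $k$.

Along any link $\lambda$ increases by at most one. Hence, for $i\in U$ and $(i,j)\in\mathcal E$,
$$
g_k(j)\le 2^n\rho_k^{-1}g_k(i)=\tfrac12m_k\,g_k(i).
$$
Along $\pi$ it does not increase. So $g_k(\pi(i))\le g_k(i)/2$ for $i\in U$ off the cycle, while $g_k(\pi(i))=g_k(i)\le\rho_k^\kappa$ on the cycle.

During block $k$ consider $\Phi=\sum_iq_{ia}g_k(i)$. A transmission by a node outside $U$ cannot increase $\Phi$.

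In a run for $(i,j)$ with $i\in U$, node $i$ receives nothing and always sees out-degree one. The vectors it sends are therefore independent of the random iteration chosen for that run. For each unit of $a$'s pair that it sends, the expected change of $\Phi$ is at most
$$
g_k(\pi(i))+g_k(j)/m_k-g_k(i).
$$
This is nonpositive off the cycle and at most $\rho_k^\kappa/2$ on it. At most one unit is sent in a run, and a block has at most $n^2$ runs.

Initially $\Phi\le\rho_1^\kappa$, and replacing $g_k$ by $g_{k+1}$ does not increase $\Phi$. Thus $\mathbb E\Phi\le n^2\sum_k\rho_k^\kappa$ at all times. Finally, $\sum_{i\notin U}q_{ia}\le\Phi$. ∎

*Proof of Theorem 1.* Put $m_k=\lfloor b_{\max(k,k_0)}/n^2\rfloor$. The sequence $b_k^{-\kappa}$ is monotone and summable, so $kb_k^{-\kappa}\to0$. For large $k_0$ we therefore have $m_1\ge2^{n+1}$ and $n^2\sum_k\rho_k^\kappa\le1/8$. Every realization of the schedule satisfies Assumption 2.

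Choose $a$ and $a'$ on the cycles of $U$ and $U'$. Set $x_a^0=1$ and $x_{a'}^0=-1$, and set all other inputs to zero. Let
$$
Q=\sum_{i\notin U}q_{ia}+\sum_{i\notin U'}q_{ia'} .
$$
Then $\sum_{i\in U}x_i\ge1-Q$ and $\sum_{i\in U'}x_i\le-(1-Q)$. Since $\bar x=0$, Lemma 1 applied to both traps gives $\mathbb E\operatorname{err}(t)\ge3/2$ for all $t$.

As $\operatorname{err}(t)\le2$, the reverse Fatou lemma gives $\mathbb E\limsup_t\operatorname{err}(t)\ge3/2$. The same inequality must then hold for some fixed realization of the schedule. ∎

Standard push-sum already fails at logarithmic growth on these graphs. If $(i,j)$ is placed last in its run, that transmission carries at most $2^{-m_k}$ of any initial pair, and $m_k=\lceil2\log_2(k+k_0)\rceil$ keeps $Q$ small. Reaching the bound of Theorem 1 therefore requires different weights.

## IV. Robust Two-Compartment Push-Sum

In this section $n\ge4$ and $\nu=\lfloor n/2\rfloor-1$.

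The algorithm has integer parameters $2\le L_1\le L_2\le\cdots$. Node $i$ keeps a round number $w_i$, a counter $s_i$, and two pairs of masses: a *fresh* pair $\mathbf f_i$ and a *used* pair $\mathbf u_i$. Its masses are $(x_i,y_i)=\mathbf f_i+\mathbf u_i$. Each unit of mass is offered one fast move per round and otherwise moves slowly.

---

**Algorithm 1: Two-Compartment Push-Sum**

Initialize $w_i=1$, $s_i=0$, $\mathbf f_i=(x_i^0,1)$ and $\mathbf u_i=\mathbf 0$.

To *enter round $w$*, set $w_i\leftarrow w$, $s_i\leftarrow0$, $\mathbf f_i\leftarrow\mathbf f_i+\mathbf u_i$ and $\mathbf u_i\leftarrow\mathbf 0$.

When node $i$ wakes up with out-degree $d$:

1. If $s_i=L_{w_i}$, enter round $w_i+1$.
2. Let $\mathbf m=\mathbf f_i/2+\mathbf u_i/L_{w_i}$, and broadcast $\mathbf m/d$ with tag $w_i$.
3. Set $\mathbf u_i\leftarrow\mathbf f_i+\mathbf u_i-\mathbf m$, $\mathbf f_i\leftarrow\mathbf 0$ and $s_i\leftarrow s_i+1$.

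After the transmissions of an iteration, for each pair that node $i$ receives with tag $w$:

4. If $w>w_i$, enter round $w$.
5. Add the pair to $\mathbf u_i$ if $w=w_i$, and to $\mathbf f_i$ otherwise.

---

**Theorem 2.** *Consider schedules satisfying Assumption 1.*

*(a) Some mass-splitting rule averages if and only if $\sum_kb_k^{-\nu}=\infty$. In that case Algorithm 1 averages for a suitable sequence $(L_w)$.*

*(b) Suppose that for infinitely many $W$ we have $L_w=\lceil w^{1/\nu}\rceil$ for all $W\le w\le W^2$. If $b_k=o(k^{1/\nu})$, then $z_i^t\to\bar x$ for every $i$.*

One sequence $(L_w)$ satisfies the hypothesis of (b) for all $n$. To build it, hold the current value until a sufficiently large $W$, follow $\lceil w^{1/\nu}\rceil$ until $W^2$, and repeat, using each $\nu$ infinitely often.

Before the proof we set up some notation and a lemma. Let $t_1=0$, and let $t_w$ be the first iteration in which a node enters round $w$. Call $[t_w,t_{w+1})$ *window $w$*, and let $K_w$ be the number of complete blocks in it.

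A node that opens window $w$ transmits in each of these blocks, and at most $L_w$ times in the window. A node that opens the next window has transmitted $L_w$ times in round $w$. Hence every window is finite, and
$$
K_w\le L_w\le t_{w+1}-t_w. \tag{1}
$$

A *site* is a compartment, or a message in transit, with positive $y$-mass. For a fixed schedule, the fractions moved between sites are the transition probabilities of a random *particle*. Let $E(t)$ be the sum of $|x-\bar xy|$ over sites. Then $E$ is nonincreasing and $\operatorname{err}\le E$.

We use Dobrushin's inequality [16]. If any two columns of a column stochastic matrix are both at least $\eta$ in some common row, then the matrix contracts the $\ell_1$ norm of zero-sum vectors by the factor $1-\eta$.

**Lemma 2.** *Let $K_0=4(n+2)2^{n^2}$. If $K_w\ge K_0$, then*
$$
E(t_{w+1})\le(1-cK_wL_w^{-\nu})E(t_w),\qquad |z_i^t-\bar x|\le CL_w^nE(t_w)\quad\text{for all } i \text{ and } t\ge t_{w+1}.
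$$

*Proof.* Write $K=K_w$ and $L=L_w$, and number the complete blocks of the window $1,\dots,K$. A particle in the used compartment of a node in round $w$ stays there until the window ends with probability at least $(1-1/L)^L\ge1/4$.

*The fast move.* By strong connectivity, the set of nodes in round $w$ grows every two blocks until it is $\mathcal N$. So all nodes are in round $w$ after block $2n-2$, and all messages with older tags have arrived after block $2n-1$. From the end of block $2n$ to the end of the window, all fresh compartments are empty.

Consequently a particle starting at any site at time $t_w$ is, exactly once in the window, in the fresh compartment of a node that transmits in round $w$. This happens by the end of block $2n$.

There is a link $(a,a')$, depending on the starting site, such that with probability at least $n^{-2}$ this happens at $a$ while $(a,a')$ is active. The particle then moves to $\mathbf u_a$ with probability $1/2$, and is sent to $a'$ with probability at least $1/(2n)$. At the end of block $2n+1$ it is therefore in each of $\mathbf u_a$ and $\mathbf u_{a'}$ with probability at least $1/(8n^3)$.

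*The slow moves.* At least $K/4$ blocks have an even index between $2n+2$ and $K-2$. Among them, $K'\ge2^{-n^2}K/4\ge n+2$ have the same graph $\mathcal H$ of active links.

Take a path of length $r\le n-1$ in $\mathcal H$ from $a$ or $a'$ to a node $j$. For any $r$ of these $K'$ blocks, the particle can follow the path by crossing one link in each. Each message arrives before the next chosen block begins. Each crossing has probability at least $1/(nL)$, and each wait has probability at least $1/4$. Different choices of blocks give disjoint events.

Thus, at any time from the start of block $K$ to $t_{w+1}$, the particle is in $\mathbf u_j$ with probability at least
$$
\frac1{8n^3}\binom{K'}r(nL)^{-r}4^{-r-1}. \tag{2}
$$

*Contraction.* For $1\le r\le\nu$ we have $\binom{K'}r\ge K'$, so (2) is at least $cKL^{-\nu}$. By (1), this also holds for $r=0$. At least $\nu+2>n/2$ nodes are within distance $\nu$ of $\{a,a'\}$ in $\mathcal H$. Any two starting sites therefore share such a node, and Dobrushin's inequality gives the first claim.

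*Ratios.* By (2), every $\mathbf u_j$ has $y$-mass at least $cL^{-n}$ throughout block $K$. Its ratio is then within $CL^nE(t_w)$ of $\bar x$. At the end of that block, the only other sites are messages sent from used compartments during the block, and they obey the same bound. All later ratios are convex combinations of these. ∎

*Proof of Theorem 2.* Necessity in (a) is Theorem 1 for the bidirectional path.

For the remaining claims, let $\hat K_w=K_w$ if $K_w\ge K_0$, and $\hat K_w=0$ otherwise. Put
$$
S_w=\sum_{v\le w}\hat K_v,\qquad R_w=\sum_{v\le w}\hat K_vL_v^{-\nu}.
$$
Lemma 2 gives
$$
E(t_{w+1})\le e^{-cR_w}E(0),\qquad |z_i^t-\bar x|\le CL_w^ne^{-cR_w}E(0)\quad(t\ge t_{w+1}). \tag{3}
$$
For the second bound, apply the lemma to the last $v\le w$ with $\hat K_v>0$, whose contribution to $R_w$ is at most $1$ by (1). If there is no such $v$, the bound is trivial.

Let $\mu_k$ be the total length of the first $k$ blocks. For every positive integer $M$,
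$$
\sum_{v\le w}L_v\ge\mu_{(K_0+M)w}\quad\Longrightarrow\quad S_w\ge Mw. \tag{4}
$$
Indeed, by (1) the first $(K_0+M)w$ blocks end by time $t_{w+1}$. Fewer than $w$ of them straddle a window boundary, and at most $(K_0-1)w$ lie in windows with $\hat K_v=0$.

Since $L_v^{-\nu}$ is nonincreasing, summation by parts shows that
$$
S_v\ge Mv\ \text{ for } w_0\le v\le w\quad\Longrightarrow\quad R_w\ge M\sum_{w_0<v\le w}L_v^{-\nu}. \tag{5}
$$

For (a), put $A=K_0+1$ and $L_w=2Ab_{Aw}$. For large $w$,
$$
\sum_{v\le w}L_v\ge2\sum_{k\le Aw}b_k\ge\mu_{Aw}.
$$
Also $\sum_wL_w^{-\nu}=\infty$, by the monotonicity of $(b_k)$. Hence (4) and (5) give $R_w\to\infty$, and (3) gives $E(t)\to0$.

For (b), we have $\mu_k=o(k^{1+1/\nu})$. If $W$ is as in the hypothesis and $2W\le w\le W^2$, then $\sum_{v\le w}L_v\ge(w/2)^{1+1/\nu}$. So for any fixed $M$ and all large such $W$, (4) and (5) give
$$
R_{W^2}\ge M2^{-\nu}\ln(W/3).
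$$
Choose $M$ with $cM2^{-\nu}>2n$. Since $L_{W^2}\le W^2$, the second bound in (3) tends to zero along these $W$. ∎

**Lossy links.** Theorem 2(b) also covers the unreliable model of [1]. There an awake node addresses all its out-neighbors in a fixed graph, packets may be lost, and each link succeeds at least once per block.

We use running sums [6]. A node broadcasts its round $w$, the total $\sigma$ of its shares $\mathbf m/d$ so far, and the total $\sigma'$ of those sent before round $w$. Let $\sigma''$ be the last total received on a link, initially zero. If that total came with tag $w$, all the pending mass $\sigma-\sigma''$ has tag $w$. Otherwise $\sigma-\sigma'$ has tag $w$, and $\sigma'-\sigma''$ has older tags and goes to the fresh compartment. A successful packet thus delivers all pending messages, and Assumption 1 holds.

We claim only sufficiency for this model, since its senders always address the same recipients.

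## V. Arrhenius Push-Sum

We now attain the exponent of Theorem 1 on each directed graph. The weight sent by a node follows the Arrhenius law, with $y_i$ in the role of temperature.

---

**Algorithm 2: Arrhenius Push-Sum**

Initialize $(x_i,y_i)=(x_i^0,1)$. At every iteration:

1. An awake node $i$ with out-degree $d$ computes $a_i=e^{-1/y_i}$ and $z_i=x_i/y_i$.
2. It subtracts $a_i(z_i,1)$ from $(x_i,y_i)$ and broadcasts $a_i(z_i,1)/d$.
3. Every node adds the pairs it receives to $(x_i,y_i)$.

*Readout.* Node $i$ also keeps a stamped estimate $(s_i,\hat z_i)$, initially $(0,x_i^0)$, and attaches it to its messages. On waking with $y_i\ge1$, it first replaces this by $(s_i+1,z_i)$. It adopts any received estimate with a larger stamp.

---

The readout does not affect the masses. It passes the ratios of heavy nodes to nodes that receive very little mass.

**Theorem 3.** *Let $\mathcal G$ be strongly connected and $\kappa=\kappa(\mathcal G)$. Suppose that*
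$$
b_k=o\big(k^{1/\kappa}/\ln^2k\big)
$$
*if $\kappa\ge1$, and that $b_k$ is polynomially bounded if $\kappa=0$. Then Algorithm 2 averages under Assumption 2, and $\hat z_i^t\to\bar x$ for every $i$.*

In particular, for $b_k=\lceil k^\beta\rceil$, Algorithm 2 averages when $\beta\kappa(\mathcal G)<1$, and by Theorem 1 no mass-splitting rule averages when $\beta\kappa(\mathcal G)>1$.

We need three lemmas. The first shows that successive transmissions of a node shrink slowly. The second bounds exit times of a time-invariant Markov chain. The third builds such a chain from the total flows over a long period.

**Lemma 3.** *A transmitting node retains at least half of its weight. A transmission increases $e^{1/y_i}$ by at most $4/y_i^2$, and a reception decreases it. Moreover,*
$$
1/y_i^t\le2\ln(5t+2).
$$

*Proof.* Write $a=e^{-1/y}$, $N=1/a$, $y'=y-a$ and $N'=e^{1/y'}$. Since $a\le y/e$, we have $y'\ge y/2$. Hence
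$$
\frac1{y'}-\frac1y\le\frac{2a}{y^2}\le\frac8{e^2}<1.1 .
$$
As $e^u\le1+2u$ on $[0,1.1]$, we obtain
$$
N'\le N+4/y^2=N+4\ln^2N.
$$
It follows that $\sqrt{N'}\le\sqrt N+2N^{-1/2}\ln^2N\le\sqrt N+5$. Initially $\sqrt N<2$, so $\sqrt N\le5t+2$ at time $t$. ∎

Call a set $S\subsetneq\mathcal N$ *shallow* if it contains no trap of depth greater than $\kappa$. By the definition of $\kappa$, **at least one side of every cut is shallow**.

**Lemma 4.** *Let $\mathbf P$ be a row stochastic matrix supported on $\mathcal E$, with $P_{ij}\ge\varepsilon>0$ on every link. If $S$ is shallow, every entry of $(\mathbf I-\mathbf P_S)^{-1}$ lies in $[0,\,n^{n+1}\varepsilon^{-\kappa}]$.*

*Proof.* The $(i,j)$ entry is the expected number of visits to $j$ before leaving $S$, starting from $i$. It is nonnegative and at most the $(j,j)$ entry, which equals
$$
\det(\mathbf I-\mathbf P_{S\setminus\{j\}})/\det(\mathbf I-\mathbf P_S).
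$$

A *forest on $R$* is a choice of one outgoing link at each node of $R$ that creates no cycle. Its weight is the product of the chosen entries of $\mathbf P$. By the matrix-tree theorem [18], $\det(\mathbf I-\mathbf P_R)$ is the total weight of the forests on $R$. There are at most $n^n$ of them. So it suffices to turn any forest on $S\setminus\{j\}$, of weight $\omega$, into a forest on $S$ of weight at least $\omega\varepsilon^\kappa/n$.

Let $U$ consist of $j$ and the nodes that the given forest leads to $j$. Add a link $(j,j')$ with $P_{jj'}\ge1/n$. If $j'\notin U$, no cycle appears and we are done.

Otherwise the chosen links make $U\subseteq S$ a trap. Since $S$ is shallow, there is a simple path of cost at most $\kappa$ from its cycle to the complement of $U$. Stop the path at its first exit from $U$, and redirect each of its nodes in $U$ along it.

Every node of $U$ now reaches this path and leaves $U$. The nodes of $S\setminus U$ still leave $S$ without entering $U$. So we have a forest on $S$. At most $\kappa$ links were replaced, each by a link of weight at least $\varepsilon$. ∎

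**Lemma 5.** *Consider $K$ consecutive blocks of length at most $b$, during which all weights are at least $1/\ell$, where $\ell\ge1$. Let $S$ be shallow. Suppose that $y(S)\ge\delta>0$ throughout, and that the total weight entering $S$ is at most $1$. Then*
$$
K\le Ce^{n/\delta}(b\ell^2)^\kappa .
$$

*Proof.* Let $F^k_{ij}$ be the weight sent over $(i,j)$ in the $k$-th of these blocks. For any flow we denote total outflow by a single subscript, as in $F_i^k=\sum_jF^k_{ij}$.

*Truncating the flows.* The net outflow of $F^k$ at a node is that node's loss of weight during the block. So $F^k$ decomposes into at most $n^2$ flows around simple cycles, together with flows along simple paths of total value at most $n$. Reduce every cycle value that exceeds $1$ to $1$. The resulting flow $\tilde F^k$ has the same net outflows, and
$$
\min\{F^k_{ij},1\}\le\tilde F^k_{ij}\le F^k_{ij},\qquad\tilde F_i^k\le2n^2. \tag{6}
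$$

*Every link gets a share.* Some transmission of $i$ in block $k$ has size at least $F_i^k/b$. Any transmission of $i$ in block $k+1$ follows it by at most $2b$ iterations. By Lemma 3 and (6), the size $a$ of the later transmission satisfies
$$
\frac1a\le\frac b{F_i^k}+8b\ell^2\le\frac{17n^2b\ell^2}{\tilde F_i^k}.
$$
Every link is active in block $k+1$, and a transmission of size $a\le1$ sends at least $a/n$ over each active link. Therefore
$$
\tilde F^{k+1}_{ij}\ge\varepsilon\tilde F^k_i\quad\text{for all }(i,j)\in\mathcal E,\qquad\text{where }\varepsilon=\frac1{17n^3b\ell^2}. \tag{7}
$$

*A time-invariant chain.* For $(i,j)\in\mathcal E$, put
$$
J_{ij}=1+\sum_{k=1}^K\tilde F^k_{ij},\qquad P_{ij}=J_{ij}/J_i .
$$
By (6) and (7),
$$
\varepsilon J_i\le\sum_{k=2}^K\tilde F^k_{ij}+\varepsilon(2n^2+n)\le J_{ij},
$$
so $P_{ij}\ge\varepsilon$.

Over the whole period, the net outflow of a node is at most $n$, and the inflow to $S$ is at most $1$. The added ones contribute at most $n$ to $J_i$. Hence
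$$
J_i\le\sum_{j\in S}J_jP_{ji}+2n+1\qquad(i\in S).
$$
Multiplying by the nonnegative matrix $(\mathbf I-\mathbf P_S)^{-1}$ and using Lemma 4 gives
$$
\sum_{i\in S}J_i\le C\varepsilon^{-\kappa}.
$$

On the other hand, at the start of each block some node of $S$ has weight at least $\delta/n$. Its first transmission in the block has size at least $e^{-n/\delta}$. By (6), $\sum_{i\in S}J_i\ge Ke^{-n/\delta}$. The two bounds prove the lemma. ∎

*Proof of Theorem 3.* The weights do not depend on the inputs. After shifting and scaling the inputs, we may assume $\bar x=0$ and $|z_i^t|\le1$. Let
$$
V(t)=\sum_iy_i^t(z_i^t)^2 .
$$
Splitting a pair leaves $V$ unchanged. Merging parts of weights $m_p$ and ratios $\zeta_p$ into a pair of ratio $\zeta$ lowers $V$ by $\sum_pm_p(\zeta_p-\zeta)^2$. Thus $V$ is nonincreasing.

Since $\operatorname{err}\le\sqrt{nV}$, averaging follows from $V\to0$. Suppose instead that $V(t)\ge v$ for all $t$, where $0<v\le1$.

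Let *period $p$* consist of the blocks $2^p<k\le2^{p+1}$, and take $p$ large. Block lengths are polynomially bounded, so by Lemma 3 all weights during period $p$ are at least $1/\ell$, where $\ell=Ap$ and $A\ge1$ does not depend on $p$.

*A cut with two heavy sides.* At the start of the period, $\sum_iy_i|z_i|\ge v$ and $\sum_iy_iz_i=0$. Hence $\sum_{z_i>0}y_iz_i\ge v/2$, and the nodes with $z_i\ge v/(4n)$ have total weight at least $v/4$. The same holds for the nodes with $z_i\le-v/(4n)$.

Between these two levels there is an open interval of length $\gamma=v/(2n^2)$ that contains no ratio. It divides the nodes into an upper side and a lower side, each of weight at least $v/4$.

*Weight crosses the cut.* Put $\theta=\gamma/(16\ell)\le v/8$. Suppose the total weight crossing the cut during the period, in both directions, is at most $\theta$. Then each side keeps weight at least $v/8$. One side is shallow, so Lemma 5 gives
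$$
2^p\le Ce^{8n/v}\big(b_{2^{p+1}}A^2p^2\big)^\kappa .
$$
The right side is $o(2^p)$ by hypothesis. So for all large $p$, the crossing weight exceeds $\theta$.

*Crossing lowers $V$.* Consider the iterations of the period up to and including the one in which the crossing weight first exceeds $\theta$. At the start of each, the part of a node's weight that began the period on the other side is a fraction at most $\theta\ell=\gamma/16$. Each side has therefore moved at most $\gamma/8$ into the gap, and the two sides are still separated by at least $\gamma/2$.

Suppose that in such an iteration a node retains weight $r$ and receives total weight $f$ from the other side. By Lemma 3, $r\ge1/(2\ell)\ge\theta$. The merge at this node lowers $V$ by at least
$$
\frac{rf}{r+f}\cdot\frac{\gamma^2}4\ge\frac{\gamma^2}8\min\{\theta,f\}.
$$
The amounts $f$ sum to more than $\theta$. So in period $p$ the value of $V$ falls by at least
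$$
\frac{\gamma^2\theta}8=\frac{\gamma^3}{128Ap}.
$$
These decreases have an infinite sum over $p$, which contradicts $V\ge0$. Hence $\operatorname{err}(t)\to0$.

*The readout.* Suppose the largest stamp were bounded. By strong connectivity, all nodes would eventually hold its final value. At any time some node has weight at least $1$, and it keeps that weight until it next wakes. It would then create a larger stamp, a contradiction. So the largest stamp tends to infinity, and by strong connectivity so does every $s_i$.

An estimate with stamp $s\ge1$ was created at some time $t\ge s-1$ by a node of weight at least $1$. It is therefore within $\operatorname{err}(t)$ of $\bar x$. Hence $\hat z_i^t\to\bar x$. ∎

## VI. Conclusion

The logarithmic limit on the growth of intercommunication intervals comes from the standard push-sum weights. For mass splitting as a whole the limit is polynomial. We gave an exact series criterion for arbitrary strongly connected sequences. For each directed graph we identified the critical exponent and attained it with a rule that does not depend on the graph.

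Two questions remain for a given graph. Theorems 1 and 3 differ by a power of $\ln k$, and we do not know whether divergence of $\sum_kb_k^{-\kappa(\mathcal G)}$ always suffices. We also do not know whether a comparably simple rule makes every node's own ratio converge up to the critical exponent, without the readout.

## References

[1] A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, "Fully asynchronous push-sum with growing intercommunication intervals," arXiv:1802.08634, 2018.

[2] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[3] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[4] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Automatic Control*, vol. 50, 2005.

[5] J. Lorenz, "Convergence to consensus in multiagent systems and the lengths of inter-communication intervals," arXiv:1101.2926, 2011.

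[6] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[7] N. Bof, R. Carli, and L. Schenato, "Average consensus with asynchronous updates and unreliable communication," *IFAC-PapersOnLine*, vol. 50, 2017.

[8] P. Rezaeinia, B. Gharesifard, T. Linder, and B. Touri, "Push-sum on random graphs," arXiv:1708.00915, 2017.

[9] B. Gerencsér and M. Kornyik, "On convergence rate bounds for Markovian push-sum algorithms," arXiv:2611.30824, 2026.

[10] G. Chen, L. Y. Wang, C. Chen, and G. Yin, "Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[11] G. Viglietta, "History trees and their applications," arXiv:2404.02673, 2024.

[12] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

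[13] B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, vol. 13, 1988.

[14] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Communications of the ACM*, vol. 21, 1978.

[15] H. Reisizadeh, B. Touri, and S. Mohajer, "DIMIX: Diminishing mixing for sloppy agents," arXiv:2204.10974, 2022.

[16] E. Seneta, *Non-negative Matrices and Markov Chains*. Springer, 2006.

[17] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[18] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic and Discrete Methods*, vol. 3, 1982.
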